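# Proximal Adam without a stabilizer: linear convergence for polyhedral composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic proximal Adam with a constant step size $\alpha$ for $\min_x\Phi(x)=f(x)+h(x)$, where $f$ is smooth and $h$ is convex and polyhedral. Existing linear rates require $\alpha=O(\varepsilon/L)$, where $\varepsilon$ is the stabilizer in the denominator. For $h=0$ this restriction is necessary. We determine when the regularizer removes it. For strongly convex $f$ and strict complementarity, proximal Adam converges globally and linearly, with step size and rate independent of $\varepsilon$, if and only if $\operatorname{diag}|\nabla f(x^*)|$ is positive definite along the active face of $h$. This holds for all $\beta_1\le\beta_2$, including the default values. For nonconvex $f$ and $\beta_2$ close to one, the same condition at the stationary points gives an $O(1/N)$ stationarity bound, and a linear rate under a proximal Polyak–Łojasiewicz inequality. For $h=\lambda\|\cdot\|_1$ the condition always holds, and we give explicit dimension-free parameters. They require a second-moment memory $1/(1-\beta_2)$ of order $L\Delta/\lambda^2$, where $\Delta$ is the initial gap at $x_0=0$. This order is sharp: with shorter memory, the method can diverge on a coercive problem in the plane for arbitrarily small $\alpha$.

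**Keywords:** Proximal Adam, polyhedral regularization, linear convergence, Hoffman bound

**MSC Classification:** 90C26, 90C25, 65K10

## 1 Introduction

Many estimation problems take the composite form

$$\min_{x\in\mathbb R^n}\ \Phi(x)=f(x)+h(x), \tag{1}$$

with an $L$-smooth loss $f$ and a convex polyhedral term $h$. Examples of $h$ are the $\ell_1$ norm, anisotropic total variation, and the indicator of linear constraints. Proximal Adam [1–3] treats (1) by a proximal step in the metric $D_t=\operatorname{diag}(\sqrt{\hat v_{t+1}}+\varepsilon)$ of Adam [4].

Zhu and Huang [1] prove an $O(1/N)$ stationarity bound for this method, and a linear rate under a proximal Polyak–Łojasiewicz (PL) inequality. They assume $D_t\succeq\underline mI$ and take $\alpha=O(\underline m/L)$. The only lower bound available in advance is $\underline m=\varepsilon$. At the default values $\varepsilon=10^{-8}$ and $\beta_1=0.9$, their Theorem 3 therefore allows step sizes up to about $5\cdot10^{-10}/L$. Their Lasso and denoising experiments use $\varepsilon=1$.

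For smooth problems this dependence on $\varepsilon$ is real. Bock and Weiß [5] exhibit limit cycles of Adam on quadratics. Loh et al. [6] show that the minimizer of a quadratic is unstable for RMSProp once $\alpha>2\varepsilon/L$. Linear rates for Adam rely on a clipped effective step [7] or on a fixed positive stabilizer [8]. Vaswani et al. [9] obtain linear rates with a zero stabilizer when the curvature vanishes with the loss, which excludes strongly convex objectives.

Composite problems differ in one respect: $\nabla f$ need not vanish at a solution. Bojović, Salzo and Pontil [10] show that this slows AdaGrad, whose metric then grows without bound. For Adam the metric instead tends to $\operatorname{diag}(|\nabla f(x^*)|+\varepsilon)$, which suggests that the regularizer could do the work of $\varepsilon$. A global proof faces two obstacles. The metric has no lower bound along the trajectory. Also, unlike an ordinary Adam step, a proximal step need not have length $O(\alpha)$, because $h$ can move a coordinate of small weight very far.

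Write $\Phi^*=\inf\Phi$. We say that proximal Adam has *stabilizer-free linear convergence* if, for every compact $X_0\subset\operatorname{dom}h$, there are $\bar\alpha,C,c>0$ such that

$$\Phi(x_t)-\Phi^*\le C(1-c\alpha)^t\bigl(\Phi(x_0)-\Phi^*\bigr) \tag{2}$$

for all $t\ge0$, $x_0\in X_0$, $0<\alpha\le\bar\alpha$ and $\varepsilon\in[0,1]$. The paper makes four contributions.

1. For polyhedral $h$ we prove a stationarity bound $O(1/(\alpha N)+\alpha)$ that is uniform in $\varepsilon$. The second term disappears under a nondegeneracy condition on the limiting metric (Theorem 1).
2. Nondegeneracy and the proximal PL inequality give (2) (Theorem 2). For strictly convex $f$, both theorems hold for all $\beta_1\le\beta_2$. For general $f$, they hold when $\beta_2$ is close to one.
3. For strongly convex $f$ with strict complementarity, nondegeneracy is also necessary for (2) (Theorem 3). This characterizes the polyhedral regularizers that give (2) for every strongly convex loss (Corollary 1).
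4. For the $\ell_1$ norm we give explicit dimension-free parameters (Theorem 4), and we show that the condition on $\beta_2$ is sharp up to an absolute constant (Theorem 5).

The main tool is a bound on the proximal step that holds for all diagonal metrics at once. It is related to the uniform boundedness of diagonally weighted projections [11, 12], whose link to box-constrained Hoffman constants is established in [13]. Our Lyapunov function is of the type used for inertial proximal methods [14]. From [1] we take a momentum-error estimate and the device of adding the past steps to the Lyapunov function.

Section 2 fixes the setting. Section 3 proves descent and stationarity. Section 4 proves linear convergence and its converse. Section 5 treats $\ell_1$ regularization, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Polyhedral functions and stationarity

A function $h$ is *polyhedral* if it is a maximum of finitely many affine functions on a nonempty polyhedron and equals $+\infty$ elsewhere. We use the following standard facts [15, §§19, 23]. The function $h$ is continuous on its closed domain. The subdifferential $\partial h$ takes finitely many values, each a closed set. Every $\bar x\in\operatorname{dom}h$ has a neighborhood on which

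$$h(x)=h(\bar x)+\sup_{r\in\partial h(\bar x)}\langle r,x-\bar x\rangle,\qquad \partial h(x)\subset\partial h(\bar x). \tag{3}$$

A point $\bar x$ is *stationary* if $0\in\partial\Phi(\bar x)=\nabla f(\bar x)+\partial h(\bar x)$. The face exposed by a vector $r$ is

$$F(r)=\{x:r\in\partial h(x)\}=\operatorname{argmin}\bigl(h-\langle r,\cdot\rangle\bigr).$$

**Definition 1 (Metric nondegeneracy).** Let $\bar x$ be stationary and let $\bar r=-\nabla f(\bar x)$. The point $\bar x$ is *nondegenerate* if no two distinct points $x,x'\in F(\bar r)$ satisfy $\bar r\odot(x-x')=0$.

Here $\odot$ is the componentwise product. The condition says that $\operatorname{diag}|\nabla f(\bar x)|$ is positive definite on the directions of $F(\bar r)$. It allows this matrix to be singular. It is different from *strict complementarity*, which means that $\bar r$ lies in the relative interior $\operatorname{ri}\partial h(\bar x)$.

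### 2.2 The weighted proximal operator and Hoffman's bound

For a positive diagonal matrix $D$, put $\|u\|_D^2=\langle u,Du\rangle$ and

$$\operatorname{prox}^D_{\alpha h}(z)=\operatorname*{argmin}_y\Bigl\{h(y)+\frac1{2\alpha}\|y-z\|_D^2\Bigr\}.$$

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron $\{u:Au\le b\}$ by a constant times the largest constraint violation. The constant depends only on $A$.

Call a product of closed, possibly unbounded intervals a *box*. As the box $B$ and the level $\gamma$ vary, the sets $B\cap\{h\le\gamma\}$ are described by finitely many matrices $A$. Hence there is $H>0$, depending only on $h$, such that

$$\operatorname{dist}\bigl(x,B\cap\{h\le\gamma\}\bigr)\le H\max\bigl\{\operatorname{dist}_\infty(x,B),\ h(x)-\gamma\bigr\} \tag{4}$$

for all $x\in\operatorname{dom}h$, whenever the intersection is nonempty. Unmarked norms and distances are Euclidean.

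### 2.3 Examples

**Sparse regularization.** Let $h=\lambda\|\cdot\|_1$. If $\bar r_i=0$, then $x_i=0$ on $F(\bar r)$. So every stationary point is nondegenerate, whatever $f$ is.

**Constraints.** On an $\ell_1$ ball, $\bar x$ is nondegenerate if $\nabla f(\bar x)\ne0$. On the simplex, it is nondegenerate if $\min_i\nabla_if(\bar x)\ne0$. On a box, it is degenerate as soon as one coordinate lies strictly between its bounds.

**Anisotropic total variation.** Under strict complementarity, the directions of $F(\bar r)$ are the images that are constant on each connected flat region of $\bar x$. Nondegeneracy then means that each flat region contains a pixel $i$ with $\nabla_if(\bar x)\ne0$.

### 2.4 PL geometry

Following [1, 17], $\Phi$ satisfies the *proximal PL inequality* on a set, with constant $\mu>0$, if

$$\tfrac12\operatorname{dist}(0,\partial\Phi(x))^2\ge\mu\bigl(\Phi(x)-\Phi^*\bigr)$$

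on that set. It holds everywhere when $f$ is $\mu$-strongly convex.

### 2.5 Standing assumptions and algorithm

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2 (Regularizer).** The function $h$ is polyhedral and bounded below.

**Assumption 3 (Boundedness).** The sublevel sets of $\Phi$ and the set $\mathcal S$ of stationary points are bounded.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated, and it is automatic for strongly convex $f$.

Starting from $x_0\in\operatorname{dom}h$ and $m_0=v_0=0$, and writing $g_t=\nabla f(x_t)$, proximal Adam computes

$$\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t, & s_t&=m_{t+1}/(1-\beta_1^{t+1}),\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t\odot g_t, & \hat v_{t+1}&=v_{t+1}/(1-\beta_2^{t+1}),\\
D_t&=\operatorname{diag}\bigl(\sqrt{\hat v_{t+1}}+\varepsilon\bigr), & x_{t+1}&=\operatorname{prox}^{D_t}_{\alpha h}\bigl(x_t-\alpha D_t^{-1}s_t\bigr).
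\end{aligned} \tag{5}$$

We always take $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. The value $\varepsilon=0$ is admitted whenever $g_0$ has no zero entry, since every $D_t$ is then positive definite. Define

$$W_t=\frac{D_t}\alpha,\qquad d_t=x_{t+1}-x_t,\qquad \eta=\alpha\sqrt{\frac{1-\beta_1}{1-\beta_2}}.$$

Optimality of the proximal step gives $r_t:=-s_t-W_td_t\in\partial h(x_{t+1})$. By the subgradient inequality, the *model decrease* $a_t$ satisfies

$$a_t:=h(x_t)-h(x_{t+1})-\langle s_t,d_t\rangle\ \ge\ \|d_t\|_{W_t}^2. \tag{6}$$

Lemma 3 of [1] states, under Assumption 1 alone, that $\|s_t-g_t\|\le L\sum_{k<t}\beta_1^{t-k}\|d_k\|$. Hence

$$\|g_{t+1}-s_t\|\le L\sum_{k\le t}\beta_1^{t-k}\|d_k\|. \tag{7}$$

Put $Q_0=0$ and $Q_{t+1}=\beta_1Q_t+\|d_t\|^2$. Since $g_{t+1}-s_t-W_td_t\in\partial\Phi(x_{t+1})$, inequalities (6), (7) and Cauchy–Schwarz give

$$\operatorname{dist}(0,\partial\Phi(x_{t+1}))^2\le2\|W_t\|\,a_t+\frac{2L^2}{1-\beta_1}Q_{t+1}. \tag{8}$$

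## 3 Composite descent and stationarity

### 3.1 Descent without a lower bound on the metric

Let $c_t=1-(1+\beta_2+\dots+\beta_2^t)^{-1}$ and $\pi_{k,t}=c_{k+1}\cdots c_t$. We identify $W_t$ with its diagonal.

**Lemma 1 (The Adam metric).** For $0\le k\le t$, componentwise,

- (a) $|s_t|\le\eta W_t$;
- (b) $W_t\ge\pi_{k,t}^{1/2}W_k$, and $\pi_{k,t}\ge\beta_2^{t-k}\frac{k+1}{t+1}$;
- (c) $\alpha W_t\ge\bigl((1-\beta_2)\beta_2^{t-k}\bigr)^{1/2}|g_k|$.

*Proof.* Put $w_j(\beta)=(1-\beta)\beta^{t-j}/(1-\beta^{t+1})$. These weights sum to one, and

$$s_t=\sum_{j\le t}w_j(\beta_1)g_j,\qquad \hat v_{t+1}=\sum_{j\le t}w_j(\beta_2)\,g_j\odot g_j.$$

This gives (c). Since $\beta_1\le\beta_2$, we have $w_j(\beta_1)\le\frac{1-\beta_1}{1-\beta_2}w_j(\beta_2)$, and Jensen's inequality gives (a). For (b), use $\hat v_{t+1}\ge c_t\hat v_t$, the identity $\pi_{k,t}=\beta_2^{t-k}(1-\beta_2^{k+1})/(1-\beta_2^{t+1})$, and concavity of $j\mapsto1-\beta_2^j$. ∎

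Let $\kappa_t=\beta_1+\dots+\beta_1^t$, with $\kappa_0=0$, and let $a_{-1}=0$. Define

$$V_t=\Phi(x_t)+\tfrac12\bigl(\kappa_t+\tfrac14\bigr)a_{t-1}.$$

Then $0\le V_t-\Phi(x_t)\le a_{t-1}/(2(1-\beta_1))$.

**Lemma 2 (Composite descent).** For every $t\ge0$,

$$V_{t+1}\le V_t-\tfrac14a_t+\tfrac L2\|d_t\|^2.$$

*Proof.* Let $t\ge1$. Since $r_{t-1}\in\partial h(x_t)$, we have $h(x_t)-h(x_{t+1})\le\langle s_{t-1}+W_{t-1}d_{t-1},d_t\rangle$. By (6) and Lemma 1(b),

$$a_t+\langle s_t-s_{t-1},d_t\rangle\le\langle W_{t-1}d_{t-1},d_t\rangle\le c_t^{-1/4}\sqrt{a_{t-1}a_t}. \tag{9}$$

The momentum recursion reads $g_t-s_t=\kappa_t(s_t-s_{t-1})$. Also $c_t\ge\kappa_t/(1+\kappa_t)$, so

$$\kappa_tc_t^{-1/4}\le\kappa_t^{3/4}(1+\kappa_t)^{1/4}\le\kappa_t+\tfrac14.$$

Smoothness and (9) now give

$$\begin{aligned}
\Phi(x_{t+1})-\Phi(x_t)&\le-a_t+\langle g_t-s_t,d_t\rangle+\tfrac L2\|d_t\|^2\\
&\le-(1+\kappa_t)a_t+\tfrac12\bigl(\kappa_t+\tfrac14\bigr)(a_{t-1}+a_t)+\tfrac L2\|d_t\|^2.
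\end{aligned}$$

This also holds for $t=0$, where $s_0=g_0$. In the resulting bound on $V_{t+1}-V_t$, the terms in $a_{t-1}$ cancel. The coefficient of $a_t$ is $-\frac34+\frac12\beta_1^{t+1}\le-\frac14$. ∎

Thus $V_t$ decreases by at least $a_t/8$ whenever

$$4L\|d_t\|^2\le a_t. \tag{10}$$

The condition $\varepsilon\ge4\alpha L$ would give (10) at once. We derive it from the geometry of $h$ instead.

### 3.2 Control of the step length

**Lemma 3 (Metric-independent step bounds).** Suppose that $G\ge1$ and $\|g_k\|_1\le G$ for all $k\le t$. Then

- (a) $a_t\le2\bigl(h(x_t)-h(x_{t+1})\bigr)+\eta G$;
- (b) $\|d_t\|\le2H(a_t+\eta G)$;
- (c) $\sqrt{a_t}\le\pi_{k,t}^{-1/4}\bigl(\sqrt{a_k}+2(t-k)\sqrt{\eta G}\bigr)$ for $k\le t$.

*Proof.* Lemma 1(a) gives $\|s_t\|_{W_t^{-1}}^2\le\eta\|s_t\|_1\le\eta G$. Therefore

$$|\langle s_t,d_t\rangle|\le\sqrt{\eta Ga_t}\le\tfrac12(a_t+\eta G).$$

This proves (a), and it also gives $h(x_t)-h(x_{t+1})\le\frac32a_t+\frac12\eta G$.

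For (b), let $z=x_t-W_t^{-1}s_t$, and let $B$ be the box with opposite corners $z$ and $x_{t+1}$. Every $u\in B$ satisfies $\|u-z\|_{W_t}\le\|x_{t+1}-z\|_{W_t}$, because $W_t$ is diagonal. The proximal point is unique, so

$$B\cap\{h\le h(x_{t+1})\}=\{x_{t+1}\}.$$

Since $\|x_t-z\|_\infty\le\eta$, inequality (4) gives $\|d_t\|\le H\max\{\eta,\,h(x_t)-h(x_{t+1})\}$. This implies (b).

For (c), Lemma 1(b) gives $|\langle s_{t-1},d_t\rangle|\le c_t^{-1/4}\sqrt{\eta Ga_t}$. Then (9) yields $\sqrt{a_t}\le c_t^{-1/4}(\sqrt{a_{t-1}}+2\sqrt{\eta G})$. Iterating proves (c). ∎

By (b) and (c), a long step is preceded by many steps of large model decrease. The next lemma excludes such runs.

**Lemma 4 (No long steps after a fixed time).** Let $K\subset\operatorname{dom}h$ be compact and let $\delta>0$. There is $\bar\beta\in[0,1)$, with $\bar\beta=0$ if $f$ is strictly convex, that has the following property. For each $\beta_2\in(\bar\beta,1)$ there are $T$ and $\bar\alpha>0$, independent of $\varepsilon$ and $x_0$, such that

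$$\alpha\le\bar\alpha,\quad t\ge T,\quad x_0,\dots,x_t\in K\qquad\Longrightarrow\qquad a_t\le\delta.$$

*Proof.* Put $G=1+\max_K\|\nabla f\|_1$ and $A=2(\max_Kh-\inf h)+1$. For an integer $J$ chosen below, set $T=2J$ and consider the window $t-J\le k<t$. If $J\eta G\le1$, Lemma 3(a) gives $\sum_ka_k\le A$ over the window. Lemmas 1(b) and 3(c) give

$$\sqrt{a_t}\le(2\beta_2^{-J})^{1/4}\Bigl(\min_k\sqrt{a_k}+2J\sqrt{\eta G}\Bigr). \tag{11}$$

*General $f$.* Take $J\ge8A/\delta$ and $\bar\beta=2^{-1/J}$. Then $\min_ka_k\le\delta/8$, and the right side of (11) is at most $\frac12\sqrt\delta+O(\sqrt\eta)$. The claim follows for small $\alpha$.

*Strictly convex $f$.* Fix any $\beta_2\in(0,1)$ and take $J=n+1$. By (11), it suffices to show that $\min_ka_k\to0$ as $\alpha\to0$, uniformly over all admissible windows.

Suppose not. Then there is a sequence of windows with $\alpha\to0$ on which every $a_k$ is bounded away from zero. Along a subsequence, $x_{t-J+j}\to y_j\in K$ for $0\le j\le J$. For times $j\le k$ in a window, Lemma 1(c) and (6) give

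$$\sum_i|g_{j,i}|\,d_{k,i}^2\le\frac{\alpha A}{\sqrt{(1-\beta_2)\beta_2^J}}\longrightarrow0.$$

Hence, for $0\le k\le n$, the vector $y_{k+1}-y_k$ is supported on

$$Z_k=\{i:\nabla_if(y_j)=0\text{ for all }j\le k\}.$$

The $n+2$ sets $Z_0\supset\dots\supset Z_{n+1}$ are subsets of $\{1,\dots,n\}$, so $Z_k=Z_{k+1}$ for some $k\le n$. For this $k$,

$$\langle\nabla f(y_{k+1})-\nabla f(y_k),\,y_{k+1}-y_k\rangle=0,$$

and strict convexity gives $y_{k+1}=y_k$. Since $h$ is continuous on $K$, the model decrease of the corresponding step tends to zero. This is a contradiction. ∎

### 3.3 Stationarity of proximal Adam

**Lemma 5 (Short steps descend).** Let $K'\subset K\subset\operatorname{dom}h$ be compact sets, and suppose that every stationary point in $K'$ is nondegenerate. There is $\delta>0$, depending only on $f,h,K,K'$, such that (10) holds whenever $\varepsilon\le1$, $x_0,\dots,x_t\in K$, $x_{t+1}\in K'$ and

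$$\max\bigl\{a_t,\ \|g_{t+1}-s_t\|,\ \eta,\ \eta^2/\alpha\bigr\}\le\delta.$$

*Proof.* Suppose not. Then there is a sequence of steps, possibly from different runs, that violate (10) while the four quantities tend to zero. Drop the time index and write $x=x_t$, $y=x_{t+1}$. Put $G=1+\max_K\|\nabla f\|_1$. We have $d\ne0$, and $d\to0$ by Lemma 3(b). Along a subsequence, $y\to\bar x\in K'$ and the set $\partial h(y)$ is constant. With $\bar r=-\nabla f(\bar x)$, we have $s\to-\bar r$.

**Step 1: the limit is stationary.** By Lemma 3(b),

$$a<4L\|d\|^2\le32LH^2(a^2+\eta^2G^2).$$

Since $a\to0$, it follows that $a=O(\eta^2)$. Thus

$$\|r+s\|^2=\|Wd\|^2\le(G+1)\,a/\alpha\longrightarrow0,$$

so $r\to\bar r$. The fixed closed set $\partial h(y)$ therefore contains $\bar r$, that is, $y\in F(\bar r)$. Hence $\bar x\in F(\bar r)$. So $\bar x$ is stationary, and by hypothesis it is nondegenerate.

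**Step 2: the face controls the step.** Let $I=\{i:\bar r_i\ne0\}$. For $i\in I$, Lemma 1(a) gives $W_i\ge|s_i|/\eta\to\infty$. Since $W_id_i^2\le a<4L\|d\|^2$, we get $d_i=o(\|d\|)$ for $i\in I$. Consequently

$$h(x)-h(y)=a+\langle s+\bar r,d\rangle-\langle\bar r,d\rangle=o(\|d\|).$$

Consider the box $B=\{u:u_i=y_i\text{ for all }i\in I\}$. If $u\in B$ and $h(u)\le h(y)$, then $\bar r\odot(u-y)=0$ and $u\in F(\bar r)$. Nondegeneracy gives $u=y$. So (4) yields

$$\|d\|\le H\max\Bigl\{\operatorname{dist}_\infty(x,B),\ h(x)-h(y)\Bigr\}=o(\|d\|),$$

which is impossible. ∎

**Theorem 1 (Stationarity, uniformly in the stabilizer).** Let Assumption 3 hold. Fix a compact set $X_0\subset\operatorname{dom}h$ and $\beta_1\in[0,1)$. There is $\bar\beta\in[0,1)$, with $\bar\beta=0$ if $f$ is strictly convex, such that the following holds.

For each $\beta_2\in(\bar\beta,1)$ with $\beta_2\ge\beta_1$, there are $\bar\alpha,C>0$ such that, for all $0<\alpha\le\bar\alpha$, $\varepsilon\in[0,1]$, $x_0\in X_0$ and $N\ge1$,

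$$\frac1N\sum_{t<N}\operatorname{dist}(0,\partial\Phi(x_{t+1}))^2\le\frac C{\alpha N}+C\alpha.$$

If every stationary point is nondegenerate, the term $C\alpha$ can be omitted.

*Proof.* **Step 1: constants.** Define

$$h_0=\max_{X_0}h-\inf h,\qquad K_0=\{x\in\operatorname{dom}h:\operatorname{dist}(x,X_0)\le4H(h_0+1)\},$$

$$\Phi_1=\max_{K_0\cup\mathcal S}\Phi,\qquad K=\{\Phi\le\Phi_1+3\},\qquad G=1+\max_K\|\nabla f\|_1.$$

If all stationary points are nondegenerate, put $K'=K$. Otherwise put $K'=K\cap\{\Phi\ge\Phi_1+1\}$, which contains no stationary point. Take $\delta$ from Lemma 5, and set

$$\delta'=\min\Bigl\{\delta,\ 1-\beta_1,\ \frac{(1-\beta_1)\delta}{8LH},\ \frac1{32LH^2}\Bigr\}.$$

Apply Lemma 4 to $K$ and $\delta'$. It supplies $\bar\beta$ and, for the chosen $\beta_2$, numbers $T$ and $\bar\alpha$. Choose an integer $T_1>T$ with

$$\frac{L\operatorname{diam}(K)\,\beta_1^{T_1-T}}{1-\beta_1}\le\frac\delta2.$$

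Finally, decrease $\bar\alpha\le1$ so that $\eta G\le\min\{\delta',1/T_1\}$ and $\eta^2/\alpha\le\delta$ for all $\alpha\le\bar\alpha$. None of these choices involves $\varepsilon$.

**Step 2: the first $T_1$ steps.** Let $t\le T_1$ and suppose that $x_0,\dots,x_{t-1}\in K_0$. Lemma 3(a),(b) give

$$\sum_{k<t}a_k\le2h_0+1,\qquad\sum_{k<t}\|d_k\|\le4H(h_0+1). \tag{12}$$

Hence $x_t\in K_0$. By induction, this holds for all $t\le T_1$. Lemma 4 gives $a_{T_1-1}\le\delta'$, so $V_{T_1}\le\Phi_1+1$.

**Step 3: the iterates stay in $K$.** Let $t\ge T_1$, and suppose that $x_0,\dots,x_t\in K$ and $V_t\le\Phi_1+2$. Lemmas 4 and 3(b) give

$$a_k\le\delta',\qquad\|d_k\|\le4H\delta'\qquad(T\le k\le t).$$

By Lemma 2, $V_{t+1}\le V_t+1$, so $x_{t+1}\in K$. Splitting the sum in (7) at $k=T$ gives $\|g_{t+1}-s_t\|\le\delta$.

If $x_{t+1}\in K'$, Lemma 5 gives (10), and so $V_{t+1}\le V_t$. Otherwise $\Phi(x_{t+1})<\Phi_1+1$, and $a_t\le1-\beta_1$ gives $V_{t+1}\le\Phi_1+2$. This completes the induction. In the nondegenerate case, it also proves (10) for every $t\ge T_1$.

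**Step 4: summation.** For $t\ge T_1$, Lemma 3(b) and $a_t\le\delta'$ give

$$\tfrac L2\|d_t\|^2\le4LH^2(a_t^2+\eta^2G^2)\le\tfrac18a_t+O(\alpha^2).$$

Summing Lemma 2 and using (12), we obtain

$$\sum_{t<N}\bigl(a_t+\|d_t\|^2\bigr)=O(1+\alpha^2N).$$

In the nondegenerate case, (10) improves the right side to $O(1)$. Now sum (8), using $\|W_t\|\le(G+1)/\alpha$ and $\sum_{t<N}Q_{t+1}\le(1-\beta_1)^{-1}\sum_{t<N}\|d_t\|^2$. ∎

**Remark 1.** The first bound also covers degenerate problems, such as boxes with free coordinates. With $\alpha=\bar\alpha/\sqrt N$, it gives a mean squared residual of order $N^{-1/2}$, uniformly in $\varepsilon$.

## 4 Linear convergence under the proximal PL condition

### 4.1 Sufficiency of nondegeneracy

Write $\Xi_t=\Phi(x_t)-\Phi^*$ and $Y_t=V_t-\Phi^*+\frac L4Q_t$. Then $\Xi_t\le Y_t$ and $Y_0=\Xi_0$.

**Lemma 6 (Contraction).** Suppose that step $t$ satisfies (10), that $D_t\preceq MI$, and that the proximal PL inequality holds at $x_{t+1}$. Then

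$$Y_{t+1}\le\frac q{1+q}\,Y_t,\qquad q=\frac{16M}{\alpha\mu}+\frac{4L}{\mu(1-\beta_1)^2}+\frac9{1-\beta_1}. \tag{13}$$

*Proof.* Let $E=Y_t-Y_{t+1}$. Lemma 2 and (10) give

$$E\ge\tfrac1{16}a_t+\tfrac L4(1-\beta_1)Q_t.$$

Hence $a_t\le16E$ and $LQ_{t+1}\le LQ_t+\frac14a_t\le4E/(1-\beta_1)$. By (8) and the PL inequality,

$$Y_{t+1}\le\frac1\mu\Bigl(\frac M\alpha a_t+\frac{L^2Q_{t+1}}{1-\beta_1}\Bigr)+\frac{a_t}{2(1-\beta_1)}+\frac L4Q_{t+1}\le qE.$$

Rearranging gives (13). ∎

**Theorem 2 (Linear convergence, uniformly in the stabilizer).** In the setting of Theorem 1, suppose that every stationary point is nondegenerate and that $\Phi$ satisfies a proximal PL inequality on each sublevel set. Then, after decreasing $\bar\alpha$, there are $C,c>0$ such that (2) holds for all $t\ge0$, $0<\alpha\le\bar\alpha$, $\varepsilon\in[0,1]$ and $x_0\in X_0$.

*Proof.* Keep the notation of the proof of Theorem 1. Lemma 6 applies for $t\ge T_1$, with $M=G+1$. Choose $c\in(0,\frac12]$ such that $q/(1+q)\le1-c\alpha$ for all $\alpha\le1$. Since $Y_{T_1}$ and $\Xi_0,\dots,\Xi_{T_1}$ are uniformly bounded,

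$$\Xi_t\le C'(1-c\alpha)^t\qquad(t\ge0).$$

For any fixed $\xi>0$, this proves (2) when $\Xi_0\ge\xi$.

It remains to treat small $\Xi_0$. Let $x^*$ be a minimizer nearest to $x_0$. Since $-\nabla f(x^*)\in\partial h(x^*)$ and $s_0=g_0$,

$$a_0\le h(x_0)-h(x^*)+\langle\nabla f(x^*),x_0-x^*\rangle+L\|x_0-x^*\|\operatorname{diam}K.$$

By compactness, the right side tends to zero uniformly as $\Xi_0\to0$. Apply Lemma 3(c) with $k=0$. If $\xi$ and $\bar\alpha$ are small enough and $\Xi_0\le\xi$, then $a_t\le\delta'$ for $t<T$, and hence for all $t$. Then (7) gives $\|g_{t+1}-s_t\|\le\delta$ for all $t$. Lemmas 5 and 6 now apply from $t=0$, so $\Xi_t\le(1-c\alpha)^t\,\Xi_0$. ∎

The proof of Lemma 6 also gives $L\|d_t\|^2\le4Y_t$. So the iterates themselves converge linearly to a minimizer.

### 4.2 Necessity of nondegeneracy

**Theorem 3 (Characterization).** Let $f$ be $\mu$-strongly convex, and suppose that the minimizer $x^*$ satisfies strict complementarity. Fix any $\beta_1,\beta_2$ as in Section 2.5. Then proximal Adam has stabilizer-free linear convergence if and only if $x^*$ is nondegenerate.

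More precisely, suppose that $x^*$ is degenerate. There are a unit vector $u$ and $\rho>0$ such that $x_0=x^*+\tau u\in\operatorname{dom}h$ for $0<\tau\le\rho$, and

$$\|x_1-x_0\|\ge\min\Bigl\{\rho,\ \frac{\alpha\mu\tau}{L\tau+\varepsilon}\Bigr\} \tag{14}$$

for all $\alpha,\varepsilon>0$. If $\Xi_1\le C\,\Xi_0$ for all these initial points, then

$$\alpha\le\bigl(1+\sqrt{CL/\mu}\bigr)\frac\varepsilon\mu.$$

*Proof.* Sufficiency is Theorem 2 with $\bar\beta=0$. It does not use strict complementarity.

Let $x^*$ be degenerate and put $\bar r=-\nabla f(x^*)$. Choose distinct $x,x'\in F(\bar r)$ with $\bar r\odot(x-x')=0$, and set $u=(x-x')/\|x-x'\|$. The affine function

$$r\longmapsto h(x)-h(x^*)-\langle r,x-x^*\rangle$$

is nonnegative on $\partial h(x^*)$ and vanishes at the relative interior point $\bar r$. So it vanishes on all of $\partial h(x^*)$. The same is true for $x'$. Subtracting the two identities gives

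$$\langle r,u\rangle=\langle\bar r,u\rangle=0\qquad\text{for all }r\in\partial h(x^*).$$

Choose $\rho$ so that (3) holds on the closed ball of radius $2\rho$ about $x^*$. Then $h(x_0)=h(x^*)$, and therefore $\Xi_0\le L\tau^2/2$.

Suppose that $\|d_0\|\le\rho$. Then $r_0\in\partial h(x^*)$, so $\langle g_0+W_0d_0,u\rangle=0$. Strong convexity gives $\langle g_0,u\rangle\ge\mu\tau$. On the support of $u$ we have $\bar r_i=0$, and hence $|g_{0,i}|\le L\tau$. Thus

$$\mu\tau\le\|W_0u\|\,\|d_0\|\le\frac{L\tau+\varepsilon}\alpha\|d_0\|.$$

This proves (14).

If $\Xi_1\le C\,\Xi_0$, strong convexity gives $\|x_1-x^*\|\le\sqrt{CL/\mu}\,\tau$. Hence $\|d_0\|\le(1+\sqrt{CL/\mu})\tau$. Insert this in (14) and let $\tau\to0$ to obtain the bound on $\alpha$. For fixed $\alpha$ and $C$, that bound fails when $\varepsilon$ is small. So (2) fails on the segment $X_0=[x^*,x^*+\rho u]$. ∎

**Remark 2.** The negative part of Theorem 3 is an instability statement. It does not assert that every trajectory fails to converge.

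A *coordinate slice* is a set $x+E_I$, where $x\in\operatorname{dom}h$ and $E_I$ is spanned by the coordinate vectors indexed by $I$.

**Corollary 1 (Regularizers that replace the stabilizer).** For any $\beta_1,\beta_2$ as in Section 2.5, the following are equivalent.

- (a) The restriction of $h$ to each coordinate slice has at most one minimizer.
- (b) Proximal Adam has stabilizer-free linear convergence for every smooth strongly convex $f$.

*Proof.* Assume (a). Let $x,x'\in F(\bar r)$ satisfy $\bar r\odot(x-x')=0$, and put $I=\{i:\bar r_i=0\}$. Both points minimize $h$ on $x+E_I$, so they coincide. Thus every stationary point is nondegenerate, and Theorem 2 gives (b).

Conversely, suppose that the set $\mathcal M$ of minimizers on a slice $x+E_I$ has more than one point. Take $\bar x\in\operatorname{ri}\mathcal M$, and let $P$ be the projection of $\partial h(\bar x)$ onto $E_I$. By (3), the support function of $P$ is nonnegative on $E_I$ and vanishes exactly on the subspace parallel to $\mathcal M$. Hence $0\in\operatorname{ri}P$ [15, Theorem 13.1].

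Relative interiors commute with linear images [15, Theorem 6.6]. So some $\bar r\in\operatorname{ri}\partial h(\bar x)$ vanishes on $I$, and then $\mathcal M\subset F(\bar r)$. For $f(x)=\frac12\|x-\bar x-\bar r\|^2$, the minimizer $\bar x$ is strictly complementary and degenerate. By Theorem 3, (b) fails. ∎

## 5 Application to $\ell_1$ regularization

The constants in Theorems 1 and 2 come from compactness. For $h=\lambda\|\cdot\|_1$, a coordinatewise argument gives explicit ones.

### 5.1 Dimension-free parameters

**Theorem 4 (Explicit rates).** Let $h=\lambda\|\cdot\|_1$ with $\lambda>0$, and let $\Phi^*>-\infty$. The loss $f$ may be nonconvex, and $\varepsilon\ge0$ is arbitrary. Put

$$\Delta=\Phi(x_0)-\Phi^*+2L\|x_0\|^2,\qquad M=\lambda+\sqrt{2L\Delta}+\varepsilon,\qquad J=\Bigl\lfloor\frac1{2(1-\beta_2)}\Bigr\rfloor,$$

and assume that

$$\alpha\le\frac\lambda{32L}\sqrt{\frac{1-\beta_2}{1-\beta_1}},\qquad\frac1{1-\beta_2}\ge2+\frac{256L\Delta}{\lambda^2}. \tag{15}$$

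Then $\Xi_t\le\Delta$ for all $t$, and

$$\sum_{t\ge0}\operatorname{dist}(0,\partial\Phi(x_{t+1}))^2\le\Bigl(\frac{16M}\alpha+\frac{8L}{(1-\beta_1)^2}\Bigr)\Delta.$$

If the proximal PL inequality holds at the iterates, then, with $q$ from (13),

$$\Xi_t\le2\Delta\Bigl(\frac q{1+q}\Bigr)^{t-2J}\qquad(t\ge2J).$$

*Proof.* Put $\theta=\lambda/(4L)$, so that $\eta\le\theta/8$. Fix a coordinate $i$, and write $\xi_t=x_{t,i}$ and $\omega_t=\lambda/W_{t,i}$. By Lemma 1(a), the update moves $\xi_t$ by at most $\eta$ and then soft-thresholds it at level $\omega_t$. Hence

$$|\xi_{t+1}|\le\bigl(|\xi_t|+\eta-\omega_t\bigr)_+. \tag{16}$$

Call the pair $(t,i)$ *fast* if $\omega_t>\theta$ and $\xi_t\ne0$. A fast step moves toward zero without crossing it. If $(t,i)$ is not fast, then either $W_{t,i}\ge4L$ or $d_{t,i}=0$. By (6),

$$4L\sum_{i:\,(t,i)\text{ not fast}}d_{t,i}^2\le a_t. \tag{17}$$

**Step 1: the history of a fast step.** Let $(t,i)$ be fast, and let $j$ be an integer with $0\le j\le\min\{J,(t+1)/2\}$. Bernoulli's inequality gives $\beta_2^J\ge\frac12$. For $t-j\le k<t$, Lemma 1(b) therefore gives $\omega_k\ge\omega_t/2>\theta/2\ge4\eta$. If $\xi_k$ vanished at such a time, (16) would force $\xi_t=0$. So (16) gives

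$$|\xi_k|-|\xi_{k+1}|\ge\tfrac34\omega_k\ge3\eta\qquad(t-j\le k<t). \tag{18}$$

**Step 2: early fast steps.** Let $(t,i)$ be fast with $t<2J$. Taking $j=\lceil t/2\rceil$ in (18), we get

$$0<|\xi_t|\le|\xi_0|+\eta(t-j)-3\eta j\le|\xi_0|-\eta t.$$

No step increases $|\xi_k|$ by more than $\eta$. So the fast steps of coordinate $i$, up to and including time $t$, have total length at most $|\xi_0|+\eta t\le2|\xi_0|$. Consequently

$$\sum_{(t,i)\text{ fast},\ t<2J}d_{t,i}^2\le4\|x_0\|^2. \tag{19}$$

**Step 3: there are no later fast steps.** Suppose that no fast pair occurs at a time in $[2J,t)$. Lemma 2, (17) and (19) give

$$V_t-\Phi^*+\frac18\sum_{k<t}a_k\le\Delta. \tag{20}$$

If $t\ge2J$ were the first time at or after $2J$ with a fast pair $(t,i)$, then (18) with $j=J$ would give

$$a_k\ge\frac{\lambda d_{k,i}^2}{\omega_k}\ge\frac9{16}\lambda\omega_k\ge\frac{\lambda^2}{16L}\qquad(t-J\le k<t).$$

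Together with (20), this yields $J\le128L\Delta/\lambda^2$, which contradicts (15). So (20) holds for all $t$, and (10) holds for $t\ge2J$.

**Step 4: rates.** From (17), (19) and (20),

$$\Xi_t\le\Delta,\qquad\sum_ta_t\le8\Delta,\qquad L\sum_t\|d_t\|^2\le4\Delta.$$

If $|g_{t,i}|>\lambda$, moving coordinate $i$ of $x_t$ by $(|g_{t,i}|-\lambda)/L$ against the gradient lowers $\Phi$ by at least $(|g_{t,i}|-\lambda)^2/(2L)$. Hence $\|g_t\|_\infty\le\lambda+\sqrt{2L\Delta}$, and $D_t\preceq MI$. Summing (8) gives the stationarity bound. Finally, $Y_{2J}\le2\Delta$, and Lemma 6 gives the linear rate. ∎

**Remark 3.** For $\beta_1=\beta_2$, the step-size condition is $\alpha\le\lambda/(32L)$. The penalty weight $\lambda$ takes the place that $\varepsilon$ has in [1].

### 5.2 Sharpness of the memory condition

A smaller step size cannot compensate for a failure of the second condition in (15).

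**Theorem 5 (Divergence with short memory).** There are absolute constants $C,c>0$ with the following property. Fix $\lambda,L>0$ and $\beta_1,\beta_2$ as in Section 2.5, and let $h=\lambda\|\cdot\|_1$ on $\mathbb R^2$. For every sufficiently small $\alpha>0$ and every $0\le\varepsilon\le c(1-\beta_1)\alpha L$, there is an $L$-smooth function $f$, bounded below, such that

$$\Phi(0)-\Phi^*\le\frac{C\lambda^2}{L(1-\beta_2)},$$

and proximal Adam started at $x_0=0$ satisfies

$$\Phi(x_t)\to\infty,\qquad\operatorname{dist}(0,\partial\Phi(x_t))\ge2\lambda\quad\text{for all }t.$$

*Proof.* We first build a trajectory on which one coordinate repeatedly falls to zero in long steps. We then insert a staircase whose gradient vanishes at every iterate.

Rescale $x$ by $\lambda/L$ and $\Phi$ by $\lambda^2/L$, so that $\lambda=L=1$. Let $A$ be a large absolute constant, and put $R=A/(1-\beta_2)$ and $c=4/A$. Take $\alpha$ small enough that $\varepsilon\le1$. Write points as $(p,y)$.

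**Step 1: a preliminary loss.** Define $C^1$ functions $\psi_1,\psi_2$ of $p$ that vanish for $p\ge4R$, as follows:

- $\psi_1'=-2$ on $[0,3R]$, and $\psi_1'=0$ outside $[-R,4R]$;
- $\psi_2'=-2$ on $[2R,3R]$, and $\psi_2'=0$ outside $[R,4R]$.

On the remaining intervals the derivatives are affine. Then $0\le\psi_j\le8R$.

Divide the $y$-axis into periods $[600Rk,600R(k+1))$, $k\in\mathbb Z$. Divide each period into six stages of length $100R$. Let $\chi=3u^2-2u^3$, where $u\in[0,1]$ is the relative position of $y$ in its stage. Define $b(p,y)$ by the table below. Its last row is used in Step 4.

| Stage | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $b$ | $\psi_1$ | $(1-\chi)\psi_1+\chi\psi_2$ | $(1-\chi)\psi_2$ | $0$ | $0$ | $\chi\psi_1$ |
| $U-k\Lambda$ | $0$ | $\chi S_k$ | $S_k$ | $S_k$ | $(1-\chi)S_k+\chi\Lambda$ | $\Lambda$ |

Put $f_0=-4y+b$. Then $f_0$ is $C^1$, with $-5\le\partial_yf_0\le-3$ and $-2\le\partial_pf_0\le0$.

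**Step 2: the trajectory.** Run (5) on $f_0$ from the origin. Each step increases $y_t$ by an amount in $[\alpha/3,4\alpha/3]$. So $y_t\to\infty$, and every stage with $y\ge0$ contains at least $70R/\alpha$ iterates.

For the rest of the proof, $D_t$ and $\hat v_{t+1}$ denote their $p$-components, and $\sigma_t\in[0,2]$ is minus the $p$-component of $s_t$. Then $0<D_t\le3$ and

$$p_{t+1}=\Bigl(p_t+\frac{\alpha(\sigma_t-1)}{D_t}\Bigr)_+.$$

Upward moves are at most $\eta$. Fix an integer $j\ge1$ with $\beta_1^j\le\frac14$. The gradients older than the last $j$ have total weight at most $\frac14$ in $s_t$. For small $\alpha$ we obtain three facts.

*(i) We always have $p_t\le3.8R$.* For $p\ge3.75R$ we have $|\partial_pf_0|\le\frac12$. After $j$ consecutive iterates in this range, $\sigma_t\le1$ and $p$ cannot rise. Hence $p_t\le3.75R+j\eta$.

*(ii) We have $p_t\ge2R$ throughout stage 2.* After $j$ consecutive gradients equal to $-2$, we have $\sigma_t\ge\frac32$, and $p$ rises by at least $\alpha/6$ per step. So $p$ exceeds $3R$ during stage 1. In stages 1 and 2, $|\partial_pf_0|\ge0.4$ on $[2R,3.8R]$, so steps from this range have length at most $2.5\alpha/\sqrt{1-\beta_2}$. The gradient is $-2$ on $[2R,3R]$. Each later excursion below $3R$ in these stages therefore makes at most $j+1$ downward steps and stays above $2R$.

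*(iii) We have $p_t=0$ throughout stage 5.* After $j$ iterates of stage 4, we have $\sigma_t\le\frac12$. Then $p$ falls by at least $\alpha/6$ per step until it reaches zero. This happens within stage 4, and $p$ stays at zero through stage 5.

**Step 3: the fall ends in long steps.** Fix a period. Let $t_0$ be the first time in its stages 3 and 4 with $p_t\le R$. Then $p_{t_0-1}>R$ and $\sigma_{t_0-1}<1$. In stages 3 to 5, $\partial_pf_0=0$ for $p\le R$. By induction, for $t\ge t_0$ in these stages, $p_t$ is nonincreasing and

$$\sigma_t\le\beta_1\sigma_{t-1},\qquad\hat v_{t+1}\le\beta_2\hat v_t.$$

The downward move at time $t$ is at most $\ell_t=\alpha(1-\sigma_t)/\sqrt{\hat v_{t+1}}$, and $\ell_{t-1}\le\sqrt{\beta_2}\,\ell_t$. If $p_t\le R/2$, then

$$\frac R2\le\sum_{k=t_0-1}^{t-1}\ell_k\le\frac{2\ell_t}{1-\beta_2},$$

so $\ell_t\ge A/4$. Since $1-\sigma_t\ge1-\beta_1$, we also have $\varepsilon\le4\alpha(1-\sigma_t)/A$. Hence $D_t\le8\alpha(1-\sigma_t)/A$, and

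$$p_{t+1}\le(p_t-A/8)_+.$$

The values of $p_t$ in stages 3 and 4 cut $[0,R/2]$ into intervals. All but the two extreme ones have length at least $A/8$. The intervals of length at least $A/8$, which we call *long*, therefore have total length at least $R/2-A/4\ge R/4$.

**Step 4: the staircase.** Put $\Lambda=2400R$. For period $k\ge0$, let $S_k(p)=\Lambda$ for $p\le0$ and $S_k(p)=0$ for $p\ge R/2$. On each long interval, let $S_k$ descend along a rescaled copy of the cubic $3u^2-2u^3$, by an amount proportional to the length of the interval. On the other intervals, let $S_k$ be constant.

The descent over an interval of length $l$ is at most $9600\,l$. So $S_k$ is $C^1$, with $|S_k'|=O(1)$ and $|S_k''|=O(1/A)$, where the constants are absolute. Moreover, $S_k'(p_t)=0$ at all iterates in stages 3 and 4 of period $k$.

Define $U$ on period $k\ge0$ by the table, and set $U=0$ for $y<0$. Then $U$ is $C^1$. By (ii), (iii) and the construction of $S_k$, the gradient $\nabla U$ vanishes at every iterate. So $f=f_0+U$ generates the same trajectory as $f_0$.

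Since $R\ge A$, the piecewise second derivatives of $f$ are $O(1/A)$. Thus $f$ is $1$-smooth when $A$ is large enough. On period $k\ge0$ we have $f\ge-4y+k\Lambda\ge-\Lambda$, and $f\ge0$ for $y<0$. Also $f(0)\le8R$. Therefore $\Phi(0)-\Phi^*\le2408R$, while

$$\Phi(x_t)\ge y_t-\Lambda\longrightarrow\infty.$$

Finally, $\partial_yf(x_t)\le-3$ gives $\operatorname{dist}(0,\partial\Phi(x_t))\ge2$. ∎

**Remark 4.** Consider all $L$-smooth losses with $\Phi(0)-\Phi^*\le\Delta$, and start at $x_0=0$. By Theorems 4 and 5, a memory $1/(1-\beta_2)$ of order $1+L\Delta/\lambda^2$ is necessary and sufficient for stationarity on this class at all small step sizes and all $\varepsilon$. The loss in Theorem 5 is nonconvex and depends on $\alpha$, so the necessity concerns the class and not a single problem.

## 6 Conclusion

A polyhedral regularizer can make constant-step Adam converge exactly with no help from its stabilizer. For strongly convex problems with strict complementarity, the uniform linear bound (2) holds precisely when $\operatorname{diag}|\nabla f(x^*)|$ is positive definite along the active face. It holds for every strongly convex loss precisely when $h$ has at most one minimizer on each coordinate slice. The $\ell_1$ norm has this property, while total variation and box constraints do not. For nonconvex $\ell_1$ problems, the required second-moment memory has the sharp order $L\Delta/\lambda^2$.

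The step-size bound for general polyhedral $h$ is not explicit, and we have not shown that the square-root factor in (15) is necessary. Stochastic gradients and nonpolyhedral regularizers, such as the nuclear norm, are not covered.
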